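\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Optimal Pivotal Auto-Encoders via Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse encoder is pivotal if one choice of its parameters serves all noise levels. The self-normalizing ReLU (NeLU) is such an encoder, but its recovery guarantees deteriorate with the amplitude of the signal and the redundancy of the transform, and its support estimate still uses the noise level. In this paper, we remove these restrictions and determine the limits of pivotal encoding. For bounded noise, we find the exact recovery constant of NeLU and prove that no rule ignorant of the noise level recovers weaker signals. For Gaussian noise, we find the exact asymptotic minimax sup-norm error, under a constraint on false positives, over all transforms with unit rows. This covers every correlation matrix of the noise. The optimum is attained by a new activation built from order statistics. It strictly improves on NeLU whenever the sparsity is at most a fixed power, less than one, of the dimension.
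\end{abstract}

\begin{IEEEkeywords}
Sparse coding, sparse auto-encoders, square root lasso, correlated noise, minimax optimality.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} encoder of a sparse auto-encoder multiplies its input by a matrix and then erases the small entries of the result. What counts as small depends on the noise, whose level is seldom known when the network is deployed. The transform model makes this difficulty precise. We observe $y=x+\xi\in\bR^n$, and a matrix $W\in\bR^{d\times n}$ maps the clean signal to a sparse vector $z^*=Wx$ with support $\cS$. The activation receives
\[
\bar y=Wy=z^*+e,\qquad e=W\xi .
\]
The classical activation is soft thresholding, $S_t(v)=\sign(v)(|v|-t)_+$, with $t$ proportional to the noise level.

Goldenstein, Sulam and Romano \cite{GSR} proposed instead the activation
\begin{equation}\label{eq:nelu}
\hat z\in\argmin_z\ \norm{z-\bar y}_2+\lambda\norm{z}_1,
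\end{equation}
which they named NeLU. Their main result \cite[Theorem 1]{GSR} assumes $\norm e_2\le\epsilon$, $\lambda=\norm e_\infty/\norm e_2$ and $\lambda\norm{z^*}_1\le\eta\epsilon$. It gives
\begin{equation}\label{eq:old}
\norm{\hat z-z^*}_\infty\le\lambda(2+\eta)\epsilon .
\end{equation}
If all nonzero entries of $z^*$ exceed twice this bound in magnitude, thresholding $\hat z$ at the bound returns $\cS$. For $\xi\sim\cN(0,\sigma^2I)$ and unit rows, their Theorem 3 gives, with high probability,
\begin{equation}\label{eq:oldg}
\norm{\hat z-z^*}_\infty\le a\,(2+2\eta+1/s_{\min})\,s_{\max}\,\sigma\sqrt{2\log d},\qquad a\ge2\sqrt2,
\end{equation}
where $s_{\min}$ and $s_{\max}\ge\sqrt{d/n}$ are the extreme singular values of $W$.

These results leave several problems. For a fixed signal, $\eta$ diverges as the noise vanishes, so the bounds do not tend to zero. The final thresholding needs $\epsilon$ and $\eta$, so the support estimate is not pivotal. The bound \eqref{eq:oldg} grows with the redundancy $d/n$. Finally, no lower bound tells us whether another activation would do better.

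\textbf{Our contribution.} Let $z^*$ have at most $s$ nonzero entries. For bounded noise, Theorem \ref{thm:supp} replaces $2+\eta$ by an exact constant, which equals $1+\sqrt{(1-\lambda^2)/(1-s\lambda^2)}$ when $(s+1)\lambda^2\le1$. Above the corresponding signal strength, the support of $\hat z$ itself is correct. At that strength, every rule ignorant of $\epsilon$ can fail. For Gaussian noise, Theorem \ref{thm:gauss} gives a finite-sample bound for every transform, without the factors $\eta$, $s_{\max}$ and $1/s_{\min}$.

Our main result, Theorem \ref{thm:main}, concerns all measurable activations. Require, for every $W$ and every $\sigma$, that a false positive occur with probability at most $\alpha$. For $s=o(d)$, the smallest sup-norm error that can then be guaranteed with probability $1-\beta$ is
\begin{equation}\label{eq:headline}
(1+o(1))\,\sigma\Big(\sqrt{2\log s}+\sqrt{2\log(d/s)+2\kappa^2\log s}\Big).
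\end{equation}
Here $\alpha,\beta\le1/5$ are fixed, and $\kappa$ is the ratio of the $(1-\beta)$-quantile to the $\alpha$-quantile of $|\cN(0,1)|$. We give an explicit activation that attains \eqref{eq:headline}. We also find the exact constants for NeLU and for encoders tailored to $W$.

\section{Related work}
\subsection{Square root lasso}
Problem \eqref{eq:nelu} is the square root lasso \cite{BCW} with identity design. Its description as a lasso with an estimated scale is known \cite{SZ}, and the scale equation in Lemma \ref{lem:tau} has the form of Huber's Proposal 2 \cite{Huber}. Sup-norm and support guarantees under independent noise appear in \cite{BLS,MBGS}, and the condition on $\eta$ is also used in \cite{MBGS}. Bounds that depend on the sparsity in place of the amplitude are known, up to constants, for both Gaussian \cite{Derumigny} and bounded noise \cite{PJ}. What is new in Theorem \ref{thm:supp} is therefore the exact constant and its optimality among all rules.

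\subsection{Unknown noise level and correlation}
For known $\sigma$, the boundary for support recovery is $\sigma(\sqrt{2\log s}+\sqrt{2\log d})$ to first order. This holds for independent noise \cite{BNST} and for a wide class of dependent noise \cite{GS}. Estimation rates are given in \cite{CCNT} for independent noise of unknown level, and in \cite{KG} for equicorrelated noise.

The closest work on our Gaussian model is that of Wang, Yang and Tsybakov \cite{WYT}, who allow both $\sigma$ and the correlation matrix to be unknown. They obtain rates for estimating $\norm{z^*}_2$ and $\sigma$ and for detection, and they already inflate a threshold by a ratio of chi-square quantiles to handle strong correlation. We are not aware of an earlier exact constant for selection or sup-norm estimation in this model. The factor $\kappa$ is invisible at the level of rates, and Theorem \ref{thm:main} identifies exactly which part of the threshold must pay it.

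\section{Theory}
We write $|v|_{(k)}$ for the $k$th largest magnitude among the entries of $v$. The letter $g$ denotes a standard Gaussian variable, and $q_p$ is defined by $\bP(|g|\le q_p)=p$. We often use $\bP(|g|>t)\le\exp(-t^2/2)$. If \eqref{eq:nelu} has several solutions, $\hat z$ is the one of least $\ell_1$ norm.

\begin{assumption}\label{as:sparse}
$\norm{z^*}_0\le s$, where $1\le s<d$.
\end{assumption}

For every $t\ge0$, soft thresholding satisfies
\begin{equation}\label{eq:soft}
|S_t(\bar y)_j-z_j^*|\le t+|e_j|\quad(j\in\cS),\qquad |S_t(\bar y)_j|=(|e_j|-t)_+\quad(j\notin\cS).
\end{equation}
The analysis of NeLU thus reduces to locating its threshold.

\begin{lemma}\label{lem:tau}
The numbers $t\ge0$ that satisfy
\begin{equation}\label{eq:scale}
t^2\le\lambda^2\sum_i\min(\bar y_i^2,t^2)
\end{equation}
form an interval $[0,\tau]$, and $\hat z=S_\tau(\bar y)$. Let $\hat e=\bar y-\hat z$. If $T\subset[d]$ has $\lambda^2|T|<1$, and $\lambda_T=\lambda/\sqrt{1-\lambda^2|T|}$, then
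\begin{equation}\label{eq:tau}
\tau\le\lambda_T\norm{\hat e_{T^c}}_2\le\lambda_T\norm{e_{T^c}}_2+\lambda_T^2\norm{z^*_{T^c}}_1 .
\end{equation}
\end{lemma}

\begin{proof}
The function $t\mapsto\sum_i\min(\bar y_i^2/t^2,1)$ is continuous and nonincreasing on $(0,\infty)$ and tends to zero. This gives the interval, with equality in \eqref{eq:scale} at $\tau$. By the subgradient conditions, $z\ne\bar y$ solves \eqref{eq:nelu} if and only if $z=S_t(\bar y)$ with $t=\lambda\norm{\bar y-z}_2$, that is, with $t>0$ and equality in \eqref{eq:scale}. Hence all solutions have the form $S_t(\bar y)$ with $0\le t\le\tau$, and $S_\tau(\bar y)$ is one of them.

Since $\norm{\hat e}_\infty\le\tau=\lambda\norm{\hat e}_2$, we have $\tau^2\le\lambda^2(|T|\tau^2+\norm{\hat e_{T^c}}_2^2)$. This is the first inequality in \eqref{eq:tau}. The second follows from the first and from
\[
\norm{\hat e_{T^c}}_2^2\le\langle\hat e_{T^c},\bar y_{T^c}\rangle\le\norm{\hat e_{T^c}}_2\norm{e_{T^c}}_2+\tau\norm{z^*_{T^c}}_1 .\qedhere
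\]
\end{proof}

\subsection{Support recovery}
\begin{assumption}\label{as:bounded}
$\norm e_2\le\epsilon$ and $\norm e_\infty\le\lambda\norm e_2$.
\end{assumption}

For $s\lambda^2<1$, define
\[
C(\lambda,s)=\max_{0\le u\le\lambda}\Big\{u+\lambda\sqrt{\frac{1-u^2}{1-s\lambda^2}}\Big\}\ \ge\ 2\lambda .
\]
If $(s+1)\lambda^2\le1$, the concave function in braces has nonnegative derivative at $u=\lambda$, so the maximum is attained there.

\begin{theorem}\label{thm:supp}
Let Assumptions \ref{as:sparse} and \ref{as:bounded} hold with $s\lambda^2<1$, and let $C=C(\lambda,s)$. Then
\[
\norm{\hat z-z^*}_\infty\le C\epsilon .
\]
Moreover, if $\min_{j\in\cS}|z_j^*|>C\epsilon$, then $\sign\hat z=\sign z^*$.

Conversely, let $W=I$ and $d\ge s+\lambda^{-2}$. The error bound is attained. No function of $\bar y$ returns $\cS$ for all $(z^*,e,\epsilon)$ that satisfy both assumptions and $\min_{j\in\cS}|z^*_j|\ge C\epsilon$. If $s\lambda^2\ge1$, this impossibility holds with any constant in place of $C$.
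\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:supp}]
We use \eqref{eq:tau} with $T=\cS$. If $e=0$, it gives $\hat z=z^*$. Otherwise, let $j\in\cS$ and $u=|e_j|/\norm e_2\le\lambda$. Then $\norm{e_{\cS^c}}_2^2\le(1-u^2)\norm e_2^2$, so $\tau+|e_j|\le C\norm e_2$. The error bound now follows from \eqref{eq:soft}.

Under the condition on the signal, this bound gives the correct signs on $\cS$. Put $t=\lambda\norm e_2$. Since $C\ge2\lambda$, we have $|\bar y_j|\ge t\ge|e_j|$ on $\cS$. Thus $\min(\bar y_i^2,t^2)\ge e_i^2$ for all $i$, and $t$ satisfies \eqref{eq:scale}. Hence $\tau\ge\norm e_\infty$, and $\hat z$ vanishes off $\cS$.

For the converse, let $u$ attain the maximum defining $C$, and put $t=C-u\ge\lambda$. Let $v\in\bR^{d-s}$ have equal entries and $\norm v_2^2=1-u^2$, so that $\norm v_\infty\le\lambda$. For large $M$, consider the following vectors, split after coordinate $s$:
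\begin{align*}
z&=(t+u,M+t,\dots,M+t\,;\,0),& e&=(-u,0,\dots,0\,;\,v),\\
z'&=(0,M,\dots,M\,;\,0),& e'&=(t,t,\dots,t\,;\,v).
\end{align*}
We have $\norm e_2=1$ and $\norm{e'}_2^2=st^2+1-u^2=t^2/\lambda^2$. Both pairs are therefore admissible, with $\epsilon$ equal to the norm of their noise. They have the same sum and different supports. For this sum $t$ satisfies \eqref{eq:scale}, so $\hat z_1=0$, and the error on the first pair is $C$. If $s\lambda^2\ge1$, take $u=0$ and $t$ arbitrarily large. The second pair remains admissible because $\lambda^2\norm{e'}_2^2\ge s\lambda^2t^2\ge t^2$.
\end{proof}

\begin{remark}
Taking $T=\emptyset$ in \eqref{eq:tau} recovers \eqref{eq:old}. Now let $s=|\cS|$ and $m=\min_{\cS}|z_j^*|$. Since $\eta\epsilon\ge\lambda sm$, the condition $m>2\lambda(2+\eta)\epsilon$ of \cite{GSR} forces $2s\lambda^2<1$ and $m>4\lambda\epsilon/(1-2s\lambda^2)\ge2C\epsilon$. Theorem \ref{thm:supp} thus doubles the range of sparsities, at least halves the required strength, and puts no limit on the large entries.
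\end{remark}

\subsection{Estimation error}
The same lemma removes $\eta$ from the bound $(2+\eta)\epsilon$ of \cite[Theorem 2]{GSR}.

\begin{theorem}\label{thm:l2}
Let Assumption \ref{as:sparse} hold with $s\lambda^2<1$. For every $e$, we have $\norm{\hat z-z^*}_2\le\norm e_2/\sqrt{1-s\lambda^2}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:l2}]
Put $\theta=s\lambda^2$ and $A=\norm{\hat e_{\cS^c}}_2$. By \eqref{eq:tau} and the Cauchy--Schwarz inequality, the squared error on $\cS$ is at most
\[
\big(\norm{e_\cS}_2+A\sqrt{\theta/(1-\theta)}\big)^2\le(\norm{e_\cS}_2^2+A^2)/(1-\theta).
\]
Off $\cS$ we have $\hat z_j^2+\hat e_j^2\le e_j^2$, so the squared error there is at most $\norm{e_{\cS^c}}_2^2-A^2$. Adding the two bounds proves the claim.
\end{proof}

\subsection{Gaussian noise}
\begin{assumption}\label{as:gauss}
$\xi\sim\cN(0,\sigma^2I)$ with $\sigma>0$, and each row of $W$ has unit norm.
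\end{assumption}

The correlation matrix $WW^{\mathsf T}$ of $e$ is arbitrary.

\begin{theorem}\label{thm:gauss}
Let Assumptions \ref{as:sparse} and \ref{as:gauss} hold, and let $\alpha,\beta\in(0,1/5]$ and $\delta\in(0,1)$. Set $a_-=q_\alpha$, $a_+=q_{1-\beta}$ and
\[
\lambda=\frac1{a_-}\sqrt{\frac{2\log(d/\delta)}{d-s}},
\]
and suppose $s\lambda^2<1$. Then $\supp\hat z\subset\cS$ with probability at least $1-\alpha-\delta$. With probability at least $1-\beta-2\delta$,
\[
\norm{\hat z-z^*}_\infty\le\sigma\bigg(\sqrt{2\log(s/\delta)}+\frac{a_+}{a_-}\sqrt{\frac{2\log(d/\delta)}{1-s\lambda^2}}\bigg).
\]
If $r=(d-s)/s_{\max}^2>4\log(1/\alpha)$, the same statement holds with $a_-^2=1-2\sqrt{\log(1/\alpha)/r}$ and $a_+=1+\sqrt{2\log(1/\beta)/r}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Choose $T\supset\cS$ with $|T|=s$. The variable $Q=\norm{e_{T^c}}_2^2/(\sigma^2(d-s))$ is a Gaussian quadratic form with mean one and eigenvalues at most $1/r$. Lemma \ref{lem:quad} in Appendix \ref{app:lemmas} gives $\bP(Q<a_-^2)\le\alpha$ and $\bP(Q>a_+^2)\le\beta$. Put $t=\sigma\sqrt{2\log(d/\delta)}$. Each of the inequalities $\norm e_\infty\le t$ and $\norm{e_T}_\infty\le\sigma\sqrt{2\log(s/\delta)}$ fails with probability at most $\delta$.

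If $\norm e_\infty\le t$ and $Q\ge a_-^2$, the right side of \eqref{eq:scale} is at least $\lambda^2\norm{e_{T^c}}_2^2\ge t^2$. Then $\tau\ge t$, and there is no false positive. If $Q\le a_+^2$, then \eqref{eq:tau} gives $\tau\le(a_+/a_-)t/\sqrt{1-s\lambda^2}$. This last quantity is at least $t$, so \eqref{eq:soft} completes the proof.
\end{proof}

\begin{remark}\label{rem:rank}
Suppose $s=o(d/\log d)$ and $d/s_{\max}^2\to\infty$. The second condition holds for tight frames of any redundancy when $n\to\infty$. Letting $\alpha,\beta,\delta\to0$ slowly, we obtain the bound $(1+o(1))\sigma(\sqrt{2\log s}+\sqrt{2\log d})$. For these transforms, NeLU matches the boundary for known $\sigma$.
\end{remark}

\subsection{The optimal activation}
A learned transform need not have large stable rank $d/s_{\max}^2$. We now ask what can be guaranteed for all transforms at once. Let $\cW_d$ be the set of matrices with $d$ unit rows and full column rank, with any $n\le d$.

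\begin{definition}
Fix $s,\alpha,\beta$. A measurable map $f:\bR^d\to\bR^d$ is \emph{$b$-accurate} for $W$ if, for all $\sigma>0$ and all $x$ with $\norm{Wx}_0\le s$,
\[
\bP\big(\supp f(\bar y)\not\subset\cS\big)\le\alpha,\qquad \bP\big(\norm{f(\bar y)-z^*}_\infty>b\sigma\big)\le\beta .
\]
Let $b_{\rm act}$ be the infimum of the $b$ for which a single $f$ is $b$-accurate for all $W\in\cW_d$. Define $b_{\rm enc}$ in the same way with $f$ allowed to depend on $W$. Define $b_{\rm NeLU}$ with $f$ restricted to \eqref{eq:nelu}, with one $\lambda$ for all $W$.
\end{definition}

A $b$-accurate map recovers the signs of $z^*$ with probability at least $1-\alpha-\beta$ whenever $\min_\cS|z_j^*|>b\sigma$. Accuracy therefore gives a pivotal form of both conclusions of \cite[Theorem 1]{GSR}.

For $0<\alpha'<\alpha$, our activation is $f_*(\bar y)=S_{\tau_*}(\bar y)$, where
\begin{equation}\label{eq:new}
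\tau_*^2=|\bar y|_{(2s)}^2+\big(2\log(2s)+6\log\log d\big)\frac{\hat R^2}{q_{\alpha'}^2},\qquad \hat R^2=\frac1d\sum_{i>s}|\bar y|_{(i)}^2 .
\end{equation}
The first term is read directly from the data. Only the gap between it and the squared maximum of the noise requires the conservative scale estimate $\hat R/q_{\alpha'}$.

\begin{theorem}\label{thm:main}
Fix $\alpha,\beta\in(0,1/5]$, and put $\kappa=q_{1-\beta}/q_\alpha$ and $L=\sqrt{2\log d}$. Let $d\to\infty$ with $1\le s=o(d)$ and $\log s/\log d\to\gamma\in[0,1]$. Then
\begin{align}
b_{\rm act}/L&\to\sqrt\gamma+\sqrt{1-\gamma+\kappa^2\gamma},\label{eq:act}\\
b_{\rm enc}/L&\to\sqrt\gamma+\max\{1,\kappa\sqrt\gamma\}.\label{eq:enc}
\end{align}
The activation $f_*$ comes arbitrarily close to the limit \eqref{eq:act} as $\alpha'\uparrow\alpha$. If also $s=o(d/\log d)$, then
\begin{equation}\label{eq:neluconst}
b_{\rm NeLU}/L\to\sqrt\gamma+\kappa .
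\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds are proved in Appendices \ref{app:lower} and \ref{app:act}. For the upper bounds we use positively homogeneous maps, so we may take $\sigma=1$. Fix $\alpha'\in(0,\alpha)$ and $\beta'\in(0,\beta)$, and put $\kappa'=q_{1-\beta'}/q_{\alpha'}$. All estimates below are uniform in $W$ and $x$. By Markov's inequality applied to the number of exceedances,
\begin{equation}\label{eq:max}
\norm e_\infty\le(1+o_P(1))L,\quad \norm{e_\cS}_\infty\le(\sqrt\gamma+o_P(1))L,\quad |e|_{(s)}\le(\sqrt{1-\gamma}+o_P(1))L .
\end{equation}
Let $R^2=\norm e_2^2/d$. The vectors $\bar y$ and $e$ differ in at most $s$ places, so
\[
0\le R^2-\hat R^2\le\frac1d\sum_{i\le2s}|e|_{(i)}^2,\qquad |e_{\cS^c}|_{(2s)}\le|\bar y|_{(2s)}\le|e|_{(s)} .
\]
The Cauchy--Schwarz inequality and $\bE g^4=3$ give $\bE(R^2-\hat R^2)\le\sqrt{6s/d}\to0$. Lemma \ref{lem:quad} then yields
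\begin{equation}\label{eq:R}
\bP(\hat R<q_{\alpha'})\le\alpha'+o(1),\qquad\bP(\hat R>q_{1-\beta'})\le\beta' .
\end{equation}

\emph{Upper bound in \eqref{eq:act}.} Apply Lemma \ref{lem:gap} to $e_{\cS^c}$ with $k=2s$, $t=2\log(2s)+6\log\log d$ and $J=\lceil4\log d\rceil$. With probability $1-O(1/\log d)$, we get $\norm{e_{\cS^c}}_\infty^2\le|\bar y|_{(2s)}^2+t$. The right side is at most $\tau_*^2$ when $\hat R\ge q_{\alpha'}$. A false positive therefore has probability at most $\alpha'+o(1)$. When $\hat R\le q_{1-\beta'}$, \eqref{eq:max} gives
\[
\tau_*^2\le(1-\gamma+\kappa'^2\gamma+o_P(1))L^2 .
\]
Now use \eqref{eq:soft} and \eqref{eq:max}, and let $\alpha'\uparrow\alpha$ and $\beta'\uparrow\beta$.

\emph{Upper bound in \eqref{eq:enc}.} Let $p=\lceil L\rceil$ and fix $\delta>0$. Remove disjoint sets of $p$ linearly independent rows from $W$, until either $3s$ sets have been found or none remains.

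Suppose $3s$ sets are found. For each such set $G$, compute $\bar y_G^{\mathsf T}(W_GW_G^{\mathsf T})^{-1}\bar y_G/p$, and let $\hat\sigma^2$ be a median of these values. This is a whitened form of the median-of-means estimator used in \cite{CCNT}. At most $s$ sets meet $\cS$. Each of the other values has law $\chi_p^2/p$, and deviates from $1$ by more than $p^{-1/4}$ with probability at most $2p^{-1/2}$. By Markov's inequality, fewer than $s/2$ of them do so, with probability at least $1-12p^{-1/2}$. Hence $\hat\sigma=1+o_P(1)$. Soft thresholding at $(1+\delta)L\hat\sigma$ is then $(\sqrt\gamma+1+2\delta)L$-accurate for large $d$.

Otherwise, all but at most $3sp$ rows lie in a subspace of dimension less than $p$. The noise in those rows is bounded by the norm of the projection of $\xi$ on the subspace, which is $O_P(\sqrt p)=o_P(L)$. A union bound on the remaining rows gives $\norm e_\infty\le(\sqrt\gamma+o_P(1))L$. By \eqref{eq:R}, soft thresholding at $(\sqrt\gamma+\delta)L\hat R/q_{\alpha'}$ is $(1+\kappa')(\sqrt\gamma+\delta)L$-accurate for large $d$. Let $\delta\downarrow0$ and $\kappa'\downarrow\kappa$.

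\emph{Upper bound in \eqref{eq:neluconst}.} Apply Theorem \ref{thm:gauss} with $\alpha',\beta'$ and a small fixed $\delta$. Here $s\lambda^2\to0$, and we again let $\kappa'\downarrow\kappa$.
\end{proof}

\begin{remark}
With known $\sigma$ the constant is $\sqrt\gamma+1$. For $\alpha=\beta=1/5$ and $\gamma=1/4$ this equals $1.5$, while \eqref{eq:enc}, \eqref{eq:act} and \eqref{eq:neluconst} are about $3.03$, $3.17$ and $5.56$. NeLU attains the optimal constant only at $\gamma=1$. At $\gamma=0$, the activation $f_*$ loses nothing to first order by knowing neither $\sigma$ nor $W$. For $\gamma>0$, no pivotal encoder has $b=O(L)$ with error probabilities that vanish uniformly in $W$, because $\kappa\to\infty$ as $\alpha\to0$.
\end{remark}

\section{Computational algorithm}
Both activations can be evaluated exactly after one sort, in $O(d\log d)$ operations. For $f_*$ this is clear from \eqref{eq:new}. For NeLU, the sum in \eqref{eq:scale} equals $\min_{0\le j\le d}\{jt^2+\sum_{i>j}|\bar y|_{(i)}^2\}$. Consequently,
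\[
\tau^2=\min_{0\le j\le d,\ j\lambda^2<1}\ \frac{\lambda^2}{1-j\lambda^2}\sum_{i>j}|\bar y|_{(i)}^2 .
\]
Our theorems concern these exact maps, and not a fixed number of unrolled iterations.

\section{Conclusion}
We determined the exact worst-case constants of pivotal sparse encoding. NeLU is optimal for support recovery under bounded noise. Under Gaussian noise and an arbitrary transform, the optimal activation combines an order statistic with a scale estimate.

Some questions remain. The activation $f_*$ uses an upper bound on the sparsity, and we have not studied adaptation to it. The Gaussian lower bounds that involve $\kappa$ use transforms of bounded stable rank, in agreement with Remark \ref{rem:rank}. They concern the two requirements of accuracy together, so support recovery alone, under a promised minimal signal strength, may have a smaller constant. We have not tested $f_*$ in trained networks.

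\appendices
\section{Lemmas}\label{app:lemmas}
\begin{lemma}\label{lem:quad}
Let $Q=\sum_i\mu_ig_i^2$, with independent standard Gaussians $g_i$, $\mu_i\ge0$ and $\sum_i\mu_i=1$. For $\alpha,\beta\in(0,1/5]$,
\[
\bP(Q\le q_\alpha^2)\le\alpha,\qquad\bP(Q>q_{1-\beta}^2)\le\beta .
\]
If $\max_i\mu_i\le1/r$, each of the events $\{Q\le1-2\sqrt{t/r}\}$ and $\{\sqrt Q\ge1+\sqrt{2t/r}\}$ has probability at most $\exp(-t)$.
\end{lemma}

\begin{proof}
By \cite[Lemma 1]{LM}, each of the events $\{Q\le1-2\norm\mu_2\sqrt t\}$ and $\{Q\ge1+2\norm\mu_2\sqrt t+2\norm\mu_\infty t\}$ has probability at most $\exp(-t)$. Since $\norm\mu_2^2\le1/r$, the last claim follows. Sz\'ekely and Bakirov \cite{SB} proved that $\bP(Q>x)\le\bP(g^2>x)$ for all such $Q$ and all $x\ge1.54$. This gives the second claim, because $q_{4/5}^2>1.64$.

We prove the first claim directly. Let $x=q_\alpha^2\le q_{1/5}^2<0.065$, and let $G$ be the distribution function of $g^2$. It is concave on $[0,\infty)$, so $G(x)\ge x/(5q_{1/5}^2)\ge3x$. If all $\mu_i\le1/2$, then $1+2\mu_i/x\ge(1+1/x)^{2\mu_i}$, and hence
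\[
\bP(Q\le x)\le\bE\exp(1-Q/x)\le\frac{\exp(1)}{1+1/x}\le3x\le G(x).
\]
Otherwise, either $Q=g^2$, or $Q=(1-\delta)g^2+\delta Q'$ with $0<\delta<1/2$ and an independent form $Q'$ of mean one. Put $V=\delta(Q'-x)/(1-\delta)$. By concavity,
\[
\bP(Q\le x)=\bE\,G\big(x-\min(V,x)\big)\le G(x)-G'(x)\,\bE\min(V,x).
\]
Now $\min(V,x)\ge\frac\delta{1-\delta}(\min(Q',2x)-x)$. Since $Q'$ is a convex combination of squared Gaussians, $\bE\min(Q',2x)\ge\bE\min(g^2,2x)\ge2x\,\bP(g^2>2x)\ge x$. Thus $\bE\min(V,x)\ge0$.
\end{proof}

The next lemma is the basis of \eqref{eq:new}. Its conditioning step is modeled on the argument of Benjamini and Yekutieli \cite{BY}, with Anderson's inequality \cite{Anderson} taking the place of positive dependence.

\begin{lemma}\label{lem:gap}
Let $v\in\bR^p$ be a centered Gaussian vector with unit variances and arbitrary correlations. For integers $1\le k\le p$ and $J\ge1$, and for $t\ge2$,
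\[
\bP\big(\norm v_\infty^2>|v|_{(k)}^2+t\big)\le Jkt\exp(1-t/2)+p\exp(-J/2).
\]
\end{lemma}

\begin{proof}
Let $K$ be a closed symmetric convex set. For each $i$, write $v=v_i\rho+v'$, where $\rho$ is deterministic and $v'$ is a centered Gaussian vector independent of $v_i$. Anderson's inequality states that $\bP(a\rho+v'\in K)$ is a nonincreasing function of $|a|$. Hence $\bP(v\in K\mid|v_i|>a)$ is nonincreasing in $a\ge0$. So is $\exp(a^2/2)\,\bP(|g|>a)$. A union bound therefore gives, for $0\le a'\le a$,
\begin{equation}\label{eq:anderson}
\bP(\norm v_\infty>a,\ v\in K)\le\exp\Big(-\frac{a^2-a'^2}2\Big)\,\bE\big[\mathbf 1_{v\in K}\,\#\{i:|v_i|>a'\}\big].
\end{equation}
For $j\in[J]$, intersect the event in the lemma with $\{j-1<\norm v_\infty^2\le j\}$. The intersection is empty unless $w=j-t>0$. On it, fewer than $k$ of the $v_i^2$ exceed $w$, each by at most $t$. Thus $v$ lies in the symmetric convex set
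\[
K=\Big\{x:\sum_i(x_i^2-w)_+\le kt\Big\}.
\]
A point of $K$ has at most $kt$ coordinates with $x_i^2>w+1$. By \eqref{eq:anderson} with $a^2=j-1$ and $a'^2=w+1$, the intersection has probability at most $kt\exp(1-t/2)$. Sum over $j$ and add $\bP(\norm v_\infty^2>J)$.
\end{proof}

\section{Lower bounds for NeLU and for a known transform}\label{app:lower}
The maximum of $m$ independent standard Gaussians is $\sqrt{2\log m}+o_P(1)$ as $m\to\infty$. Let $W_m\in\cW_d$ consist of $m$ orthonormal rows followed by $d-m$ copies of a unit vector orthogonal to them. We write $\sigma g_0$ for the noise shared by the copies.

\subsection{NeLU}
Suppose NeLU with parameter $\lambda$ is $b$-accurate for all $W$, and let $\sigma=1$. First take $W_m$ with $m=\lfloor d/L\rfloor$, and $x=0$. By Lemma \ref{lem:tau}, $\hat z=0$ if and only if $\norm e_\infty\le\lambda\norm e_2$. Here $\norm e_\infty/L=1+o_P(1)$ and $\norm e_2/\sqrt d=|g_0|+o_P(1)$. The constraint on false positives thus forces $\liminf\lambda\sqrt d/L\ge1/q_\alpha$.

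Next take $W_s$, with $z_i^*=b+1$ for $i\le s$ and zeros elsewhere. For large $d$, the number $t=\lambda\sqrt{d-s}\,|g_0|\ge|g_0|$ satisfies \eqref{eq:scale}, so $\tau\ge t$. If the error is at most $b$, then $\hat z_i>0$ for $i\le s$, and so $z_i^*-\hat z_i=\tau-e_i$. With probability at least $1-\beta$, therefore,
\[
b\ge\tau+\max_{i\le s}(-e_i)\ge\big(|g_0|/q_\alpha+\sqrt\gamma-o_P(1)\big)L .
\]
This proves the lower bound in \eqref{eq:neluconst}.

\subsection{Reduction to a test of scale}
Fix $1<\sigma_0<\kappa$, and put $\Delta_0=1-\beta-\bP(|g|\le\sigma_0q_\alpha)>0$. For each $d$ we consider two experiments. Each draws $(W,x)$ at random and adds independent noise, with $\sigma=\sigma_0$ under $\bP_0$ and $\sigma=1$ under $\bP_1$. Each then marks a random set $M\subset[d]$, which may depend on the noise.

\begin{lemma}\label{lem:test}
Let $B=B_d>0$. Suppose that the following hold with probability $1-o(1)$:
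\begin{itemize}
\item in both experiments, $W\in\cW_d$ and $\norm{z^*}_0\le s$;
\item under $\bP_0$, $z_j^*=0$ for all $j\in M$;
\item under $\bP_1$, $M\ne\emptyset$ and $z_j^*\ge B$ for all $j\in M$.
\end{itemize}
Suppose that each experiment contains a variable $Y_0\sim\cN(0,\sigma^2)$. Let $\Delta(y)$ be the total variation distance between the two conditional laws of $(\bar y,M)$ given $Y_0=y$. If $\limsup\bE\Delta(g)<\Delta_0$, then for large $d$, every map that is $b$-accurate for all the transforms drawn has $b\ge B$.
\end{lemma}

\begin{proof}
Suppose such a map $f$ has $b<B$ for infinitely many $d$. Let $\psi(y)=\bP_0(M\cap\supp f(\bar y)\ne\emptyset\mid Y_0=y)$. The constraint on false positives gives $\bE\psi(\sigma_0g)\le\alpha+o(1)$. Under $\bP_1$, an error of at most $b$ forces $f$ to select every marked index, so $\bE\psi(g)\ge1-\beta-\bE\Delta(g)-o(1)$. The likelihood ratio of $\cN(0,1)$ to $\cN(0,\sigma_0^2)$ decreases in $|y|$. The Neyman--Pearson lemma thus gives $\bE\psi(g)\le\bP(|g|\le\sigma_0q_\alpha)+o(1)$, a contradiction.
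\end{proof}

\subsection{A known transform}
Fix $\delta\in(0,1)$. The first argument is the standard one for known $\sigma$ \cite{BNST,GS}. Take $W=I$ and $\sigma=1$, and let $z^*$ equal $B=(1-\delta)(1+\sqrt\gamma)L$ on a uniformly random set of size $s$. A $b$-accurate map with $b<B$ recovers this set with probability at least $3/5$. The Bayes rule selects the $s$ largest observations. Its probability of success tends to zero, because $\max_{\cS^c}e_i-\min_\cS e_i=(1+\sqrt\gamma+o_P(1))L$. Hence $\liminf b_{\rm enc}/L\ge1+\sqrt\gamma$.

Now let $\gamma>0$ and take $W_s$, with $Y_0=\sigma g_0$. Put $\ell=(1-\delta)\sqrt{2\log s}$, $B=(\sigma_0+1)\ell$ and $I=[\sigma_0\ell,\sigma_0\ell+1]$. We use the familiar exchange of noise variance for prior variance. Under $\bP_0$, draw $z_1^*,\dots,z_s^*$ independently and uniformly from $\{0,B\}$. Under $\bP_1$, add to each an independent $\cN(0,\sigma_0^2-1)$ variable. The other entries of $z^*$ are zero. Then $\bar y_1,\dots,\bar y_s$ have the same law in both experiments and are independent of $Y_0$.

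Call $i\le s$ eligible if $z_i^*=0$ under $\bP_0$, or if $z_i^*\in[B,B+1]$ under $\bP_1$. In both experiments, the measure $\bP(i\text{ is eligible},\ \bar y_i\in\cdot)$ has a density $\pi$ with $\pi\ge s^{-(1-\delta)^2-o(1)}\ge s^{\delta-1}$ on $I$. Mark each eligible $i$ with $\bar y_i\in I$ independently, with probability $s^{\delta-1}/\pi(\bar y_i)$. The observations and marks then have the same joint law in both experiments, so $\Delta=0$. Also $\bP(M=\emptyset)\le\exp(-s^\delta)$. Lemma \ref{lem:test} gives $b_{\rm enc}\ge B$. Letting $\delta\downarrow0$ and $\sigma_0\uparrow\kappa$ yields $\liminf b_{\rm enc}/L\ge(1+\kappa)\sqrt\gamma$. This completes the proof of \eqref{eq:enc}.

\section{Lower bound for all activations}\label{app:act}
For $\gamma\in\{0,1\}$, the limits \eqref{eq:act} and \eqref{eq:enc} agree, and $b_{\rm act}\ge b_{\rm enc}$. Let $0<\gamma<1$, and fix $0<\delta<\min(\gamma,1-\gamma,\Delta_0)/4$.

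We shall build two random transforms whose outputs reveal almost nothing about $\sigma$ beyond one repeated value $Y_0$. The other coordinates come in groups with random densities, and the fluctuations of these densities hide the differences between the experiments. Below, $\phi_a$ is the $\cN(0,a^2)$ density. Each unindexed $g$ is a fresh, independent standard Gaussian.

\subsection{Clouds}
Put $h=L^{-4}$ and $l_*=\lfloor\log d\rfloor$. For integers $1\le l\le l_*$, define $\rho_l>0$ by $\rho_l^2+lh^2=L^{-2}$. Then $h\sqrt l\le L^{-3}$ and $1/(2L)\le\rho_l\le1/L$ for large $d$. One vector $\zeta\sim\cN(0,I_2)$ is shared by the whole construction.

A \emph{cloud} of center $c$, size $D$ and order $l$ is generated as follows. Draw a fresh standard Brownian motion $X$. Then draw a Poisson process of angles $\theta\in[1,1+2\pi]$ with intensity $D(1+X_\theta/L)_+$. Each angle produces one point
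\[
V(\theta)+h\sqrt l\,g,\qquad V(\theta)=c+\rho_l(\zeta_1\cos\theta+\zeta_2\sin\theta).
\]
The expected number of points is $O(D)$. Given its angle, a point differs from $c$ by a centered Gaussian of variance $L^{-2}$. Given $c,\zeta,X$, the cloud is a Poisson process with intensity $\nu*\phi_{h\sqrt l}$, where $\nu$ is the image of the angular intensity under $V$. In general, we say that a Poisson process with intensity $\nu*\phi_{h\sqrt l}$ has \emph{profile} $\nu$ and order $l$.

\begin{lemma}\label{lem:absorb}
Fix $\zeta\ne0$. Let $I$ be an interval of length $L^{-2}$, and consider a cloud with fixed center $c\in I$, size $D$ and order $l$. Add to it independent Poisson processes of orders in $(l,l_*]$, whose profiles are fixed measures on $I$ of total mass $m\le d$. The law of the unlabeled point configuration changes in total variation by $O(L^9m/D+d^{-1/8})$, with a constant that depends only on $\zeta$.
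\end{lemma}

\begin{proof}
Let $\nu_{l'}$ be the total added profile of order $l'$. The added intensity is $p*\phi_{h\sqrt l}$, where
\[
p=\sum_{l'>l}\nu_{l'}*\phi_{h\sqrt{l'-l}},\qquad\norm p_\infty+\norm{p'}_\infty\le mh^{-2}=mL^8 .
\]
The range of $V$ contains all points within $\norm\zeta_2/(2L)$ of $c$. The mass of $p$ outside this range is therefore at most $m\exp(-c_\zeta L^4)$ for large $d$, with $c_\zeta>0$. Discarding it costs no more than this in total variation.

The map $V$ takes almost every value in its range twice. So the remaining part of $p$ is the image under $V$ of the density $w(\theta)=\frac12p(V(\theta))|V'(\theta)|\ge0$. Adding the processes thus amounts to adding $w$ to the angular intensity. On the event $\min_{[0,8]}X\ge-L$, this is the same as replacing $X$ by $X+Lw/D$. By the reflection principle, the event fails with probability at most $\exp(-L^2/16)=d^{-1/8}$.

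Extend $w$ linearly to $[0,1]$ with $w(0)=0$. It is Lipschitz with constant $O(mL^8)$. By the Cameron--Martin formula and Pinsker's inequality, the laws of $X$ and $X+Lw/D$ on $[0,1+2\pi]$ are at distance at most $\frac12\norm{Lw'/D}_{L^2}=O(L^9m/D)$.
\end{proof}

\subsection{The two experiments}
Set
\begin{gather*}
a^2=1-3\delta^2-L^{-2},\qquad u^2=a^2(1-\gamma-2\delta)L^2,\qquad F(v)=d^{1-3\delta}\exp\Big(-\frac{v^2}{2a^2}\Big),\\
v_*^2=u^2+\sigma_0^2(\gamma-3\delta)L^2,\qquad B=v_*+\sqrt{\gamma-3\delta}\,L,\qquad m_0=d^{\gamma-2\delta}\exp\Big(\frac{u^2}{2\sigma_0^2}\Big).
\end{gather*}
Then $F(u)=d^{\gamma-\delta}$ and $m_0\le d^{1-4\delta}$. For $\sigma\in\{\sigma_0,1\}$, put $\bar\sigma^2=\sigma^2-L^{-2}$, $A_\sigma^2=\sigma^2-1+2\delta^2$ and $N_\sigma=\lceil\exp(t^2/(2A_\sigma^2))\rceil$. The constant $t$ is chosen below and does not depend on $d$. Let $g_0,g',g_1,\dots,g_{N_\sigma},\tilde g_1,\tilde g_2$ be independent standard Gaussians, and let $Y_0=\sigma g_0$. We generate four kinds of points, with independent Poisson counts.

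\begin{enumerate}
\item \emph{Inner clouds.} Let $c_0=\sqrt{\bar\sigma^2-2\delta^2}\,g_0+\delta g'$. Draw $\mathrm{Poisson}(d^\delta)$ clouds of order $1$ and size $d^{1-2\delta}$, with centers $c_0+\delta g$.

\item \emph{Ladders.} The $2N_\sigma$ numbers $A_\sigma g_i+\delta\tilde g_j$, for $1\le i\le N_\sigma$ and $j=1,2$, are called anchors. Each anchor $c$ carries a ladder. For every $2\le l\le l_*$, the ladder contains $\mathrm{Poisson}(\exp l)$ clouds of order $l$ and size $d^{1-3\delta}\exp(-l)$, with centers $c+ag$.

\item \emph{Signal clouds.} Draw $\mathrm{Poisson}(L^5)$ clouds of order $1$ and size $s/L^6$, with centers $z+\bar\sigma g$. Here $z\sim\cN(0,L^2-\bar\sigma^2)$ is drawn independently for each cloud and is the signal value of all its points. In both experiments the centers form a Poisson process of intensity $L^5\phi_L$.

\item \emph{The probe.} Under $\bP_0$, draw $\mathrm{Poisson}(m_0)$ points $\sigma_0g$. Under $\bP_1$, draw $\mathrm{Poisson}(d^{\gamma-2\delta})$ points $B+g$, with signal value $B$.
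\end{enumerate}
All signal values not specified are zero. The expected number of points is $o(d)$, and the expected number with nonzero signal is $o(s)$. With probability $1-o(1)$, these numbers are less than $d$ and at most $s$, respectively. We complete the list to length $d$ with copies of $Y_0$ and permute it uniformly to obtain $\bar y$. If the list is too long, we set $\bar y=0$ and $M=\emptyset$.

We check that this is an instance of the model. Condition on the counts, Brownian motions, angles, signal values and permutation. Each coordinate is then its signal value plus a linear form in the remaining Gaussians, including $\zeta$. Every cloud center has noise variance $\bar\sigma^2$, so every such form has variance $\sigma^2$. The forms thus define a matrix $W$ with unit rows. Each point has a Gaussian that enters no other coordinate, so $z^*$ lies in the range of $W$. Restricting $W$ to its row space gives $W\in\cW_d$.

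It remains to define the marks. We regard the probe as a Poisson process of order $l_*$. Its profile is its Gaussian intensity with the variance reduced by $l_*h^2\le L^{-6}$. This changes the density by a factor $1+o(1)$ on $|v|=O(L)$. By the choice of $v_*$ and $B$, the profile has density $d^{\delta+o(1)}\ge L$ on $[v_*,v_*+1]$ in both experiments. Thinning therefore splits the probe into two independent Poisson processes: a marked one with profile $L\mathbf 1_{[v_*,v_*+1]}$, and an unmarked one with the remaining profile. The marked set is empty with probability $\exp(-L)$. The three listed conditions of Lemma \ref{lem:test} now hold.

\subsection{Comparison of the experiments}
Let $c^+$ and $c^-$ be the largest and smallest anchors. Call the inner clouds, the signal clouds, the ladders at $c^\pm$ and the marked points \emph{kept}. Call the other ladders and the unmarked probe \emph{extra}.

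\emph{Step 1: the kept points have nearly the same law.} Given $(\zeta,c_0,c^+,c^-)$, their law is the same in both experiments. Given $Y_0=y$, the variable $c_0$ is Gaussian with variance $\delta^2$, and its two means differ by at most $(2\delta^2+L^{-2})|y|$. For large $d$, its two laws are thus at distance at most $\delta|y|$. Next,
\[
(c^+,c^-)=A_\sigma(\max_ig_i,\min_ig_i)+\delta(\max_j\tilde g_j,\min_j\tilde g_j).
\]
As $t\to\infty$, the first term is $(t,-t)+o_P(1)$ in both experiments. The second is independent of it and has a fixed density on $\bR^2$. Translation is continuous in $L^1$, so we can fix $t$ such that the two laws of $(c^+,c^-)$ are at distance at most $\delta$. The variables $\zeta$, $c_0$ and $(c^+,c^-)$ are independent given $Y_0$. Hence, given $Y_0=y$, the two laws of the kept configuration, with its marks, are at distance at most $\delta(1+|y|)$.

\emph{Step 2: every small interval has a host for its extra points.} Work in either experiment. Condition on $Y_0=y$, on $g'$, on $\zeta\ne0$ and on the anchors, which are almost surely distinct. Their laws do not depend on $d$, and the constants below may depend on their values.

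Cover $[-(\sigma_0+3)L,(\sigma_0+3)L]$ by $O(L^3)$ disjoint cells of length $L^{-2}$. Since $B\le(\sigma_0+1)L$, Gaussian tail bounds show that the expected mass of the extra profiles outside the cells is $o(1)$. For a cell $I$ with midpoint $v$, let $m_I$ be the total mass of the extra profiles in $I$.

The profile of a cloud meets $I$ only if its center is within $O(1/L)$ of $v$. For the ladder at $c$, put $H_c=(v-c)^2/(2a^2)$. Since $|v|=O(L)$, this ladder satisfies
\begin{align}
\bE[\text{profile mass in }I]&=O\big(L^2d^{1-3\delta}\exp(-H_c)\big),\label{eq:mass}\\
\bP(\text{a profile of order}\le l\text{ meets }I)&=O\big(\exp(l-H_c)\big).\label{eq:order}
\end{align}
The mass of the probe's profile in $I$ is
\begin{equation}\label{eq:probe}
O\big(d^{-\delta}F(\min(|v|,u))\big).
\end{equation}
Under $\bP_1$, this holds because its total mass is $d^{-\delta}F(u)$. Under $\bP_0$, the function $m_0\exp(-v^2/(2\sigma_0^2))$ equals $d^{-\delta}F(u)$ at $|v|=u$ and decreases in $|v|$. Its ratio to $F(v)$ increases in $|v|$, since $\sigma_0>a$. This proves \eqref{eq:probe}.

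For a small constant $\omega>0$, call a kept cloud a \emph{host} for $I$ if it has three properties: its center lies in $I$, its order is less than that of every extra profile meeting $I$, and its size is at least $\exp(\omega L)m_I$. We show that each cell has a host with probability $1-o(L^{-3})$, uniformly in the cell. In each case the size requirement follows from Markov's inequality for $m_I$. Recall that all extra profiles have order at least $2$.

\begin{itemize}
\item Let $|v|\le\delta^2L$. The number of inner clouds centered in $I$ is Poisson with mean at least $d^{\delta-\delta^2-o(1)}$. They have order $1$ and size $d^{1-2\delta}$, while $\bE m_I\le d^{1-3\delta+o(1)}$.

\item Let $|v|\ge u$. The number of signal clouds centered in $I$ is Poisson with mean at least a constant times $L^2$. They have order $1$ and size $d^{\gamma+o(1)}$. By \eqref{eq:mass} and \eqref{eq:probe}, $\bE m_I\le d^{\gamma-\delta+o(1)}$.

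\item Let $\delta^2L<v<u$, and put $l=\lceil H_{c^+}+\sqrt L\rceil$. Then $2\le l<l_*$ for large $d$. In the ladder at $c^+$, the number of clouds of order $l$ centered in $I$ is Poisson with mean at least a constant times $L^{-2}\exp\sqrt L$. Their size is $D=d^{1-3\delta}\exp(-l)=F(v)d^{o(1)}$. Every extra anchor $c$ is smaller than $c^+$ by a fixed amount. So, if $\omega$ is small enough, $H_c\ge H_{c^+}+3\omega L$ for all these $v$ and $c$. By \eqref{eq:order}, an extra profile of order at most $l$ meets $I$ with probability $O(\exp(\sqrt L-3\omega L))$. By \eqref{eq:mass} and \eqref{eq:probe}, $\bE m_I\le D\exp(-2\omega L)$ for large $d$.

\item The case $-u<v<-\delta^2L$ is symmetric, with $c^-$ in place of $c^+$.
\end{itemize}
Thus all cells have hosts with probability $1-o(1)$.

\emph{Step 3: the extra points can be deleted.} Condition further on all cloud centers and all extra profiles, and choose one host for each cell. The hosts are distinct, because their centers lie in different cells. Their Brownian motions have not been conditioned on and remain independent. By restricting the extra profiles to the cells, we write the extra points as a superposition of independent Poisson processes, one for each cell, and a remainder. The remainder is empty with probability $1-o(1)$.

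Apply Lemma \ref{lem:absorb} in each cell and sum the errors. Deleting all extra points changes the law of the configuration by at most
\[
O\big(L^3(L^9\exp(-\omega L)+d^{-1/8})\big)+o(1)=o(1).
\]
By dominated convergence, the same holds when we condition only on $Y_0=y$.

\emph{Step 4: conclusion.} In both experiments, $(\bar y,M)$ is obtained from $Y_0$ and the marked configuration by the same random map. Steps 1 and 3 give $\limsup\Delta(y)\le\delta(1+|y|)$ for every $y$. Since $\Delta\le1$, it follows that $\limsup\bE\Delta(g)\le2\delta<\Delta_0$. Lemma \ref{lem:test} gives $b_{\rm act}\ge B$ for large $d$, that is,
\[
\liminf\frac{b_{\rm act}}L\ge\sqrt{\gamma-3\delta}+\sqrt{(1-3\delta^2)(1-\gamma-2\delta)+\sigma_0^2(\gamma-3\delta)} .
\]
Letting $\delta\downarrow0$ and then $\sigma_0\uparrow\kappa$ proves \eqref{eq:act} and completes the proof of Theorem \ref{thm:main}.\hfill$\square$

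\end{document}
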